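# Critical Dimensions for Hausdorff Convergence of $L^1$-Optimal SOS Approximations of Generic Unions in a Ball

Claude

*Autonomous unpublished manuscript*

**Abstract.** Can a Sum-of-Squares (SOS) program that optimizes only an integral be trusted in the Hausdorff metric? We consider the $L^1$ program that encloses a finite union of polynomial sublevel sets, inside the unit ball of $\mathbb R^n$, in a single polynomial sublevel set. For data satisfying a generic transversality condition we answer the question in every dimension. If $n\le2$, all optimal solutions converge uniformly, at a power rate in the degree, and their sublevel sets converge in the Hausdorff metric. If $n=3$, this holds on smaller concentric balls but can fail on the whole ball. If $n\ge4$, it can fail at the centre, even for a union of two balls. Without transversality our convergence results hold in one dimension less. For the $L^1$ problem with exact inequality constraints we also prove interior convergence for planar Minkowski sums.

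## I. Introduction

A standard way to simplify a set $X=\{V\le0\}$ is to maximize the integral of a polynomial $J$ subject to an SOS certificate that $J\le V$. The set $\{J\le0\}$ then contains $X$, and the excess volume vanishes as the degree grows. Small excess volume still allows tiny spurious obstacles far from $X$. Excluding them requires convergence in the Hausdorff metric.

Integral objectives were used for volume computation in [2], for sets defined by quantifiers in [3], and for semialgebraic sets in [4]. The guarantees there concern $L^1$, almost everywhere or almost uniform convergence. The rates in [5], [6] concern optimal values. None of these results controls the largest error of an optimal solution.

The closest work is that of Jones [1], who obtains Hausdorff convergence from an $L^\infty$ objective and volume convergence from an $L^1$ objective. The $L^\infty$ programs are larger, and for Minkowski sums only the $L^1$ program is proposed. Counterexample 2 of [1] shows that $L^1$ convergence alone does not imply Hausdorff convergence. Its functions are not optimizers, so the behaviour of the $L^1$ programs themselves is left open.

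We determine this behaviour for the $L^1$ program of [1] for unions. The main contribution is the following classification of uniform and Hausdorff convergence.

| | Whole ball | Smaller concentric balls |
|---|---|---|
| Holds for all data | $n=1$ | $n\le2$ |
| Holds for all transversal data | $n\le2$ | $n\le3$ |
| Fails for some transversal data | $n\ge3$ | $n\ge4$ |

At degree $d$ the $L^1$ error is $O(d^{-2})$. Comparing norms then bounds the interior pointwise error by $O(d^{n-2})$, which proves nothing even in the plane. We improve this twice using optimality. Local contractions that preserve the creases of $V$ gain almost a factor $d$. An energy decay estimate for the primal-dual pair gains a further small power.

Several ingredients are borrowed. The $L^1$ bound uses the polynomial kernel method [7], and the decay estimate is iterated by Widman's hole-filling technique [8]. The counterexamples use the classical link between one-sided approximation and quadrature [9]. Their mechanism, in which oscillations created on a sphere focus at its centre, is the Pinsky phenomenon of Fourier analysis [10].

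### A. Application to Obstacle Avoidance

In three dimensions, for transversal data and large degree, spurious obstacles can occur only near the true obstacles or near the boundary of the ball. A margin around the workspace removes the second kind. In dimension four or more they can occur at the centre of the ball.

## II. Notation

We write $\Lambda$ for the closed unit ball of $\mathbb R^n$, $D_H$ for the Hausdorff metric, and $\langle u\rangle=(1+|u|^2)^{1/2}$. The polynomials and the SOS polynomials of degree at most $d$ are denoted by $\mathbb R_d[x]$ and $\Sigma^d_{SOS}$. On a unit sphere, $H_m$ is the space of real polynomials of degree at most $m$, and $\Sigma_m$ is the cone of sums of their squares.

Positive constants $c,C$ may depend on the data and on fixed auxiliary parameters. They never depend on the degree, the optimal solution or the base point. A quantity is *negligible* if it is uniformly $O(m^{-k})$ for every $k$. The symbols $\approx,\lessapprox,\gtrapprox$ denote relations that hold up to negligible terms.

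## III. Sublevel Set Approximation with an $L^1$ Objective

Given polynomials $g_1,\dots,g_q$, let
$$V=\min_i g_i,\qquad X=\{x\in\Lambda:V(x)\le0\}=\bigcup_i\{x\in\Lambda:g_i(x)\le0\}.$$
For $d>\max_i\deg g_i$, the program of [1] is
$$J_d\in\arg\max_{J\in\mathbb R_d[x]}\int_\Lambda J\,dx\quad\text{such that}\quad g_i-J-s_i(1-|x|^2)\in\Sigma^d_{SOS},\ \ s_i\in\Sigma^d_{SOS}\ \text{ for all }i.\tag{1}$$
It returns the outer approximation $Y_d=\{x\in\Lambda:J_d(x)\le0\}$. Changing all signs gives the inner program of [1] for intersections, so our estimates for $V-J_d$ apply to that program too.

**Definition 1.** The data are *transversal* if the following holds at every $x\in\Lambda$. Let $I=\{i:g_i(x)=V(x)\}$ and $j\in I$. Then the differentials of $g_i-g_j$, $i\in I\setminus\{j\}$, are linearly independent at $x$. If $x\in\partial\Lambda$, they remain independent on the tangent space of $\partial\Lambda$.

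By Sard's theorem, $(g_i+c_i)_i$ is transversal for almost every $(c_i)\in\mathbb R^q$.

**Theorem 1.** Either let $\Lambda'=\Lambda$ and $N=n+1$, or let $\Lambda'$ be a smaller concentric closed ball and $N=n$. Suppose that $N\le2$, or that $N=3$ and the data are transversal. Then there are $C,\gamma>0$ such that every solution of Opt. (1) satisfies
$$0\le V-J_d\le Cd^{-\gamma}\quad\text{on }\Lambda'.$$
If $X\cap\Lambda'\ne\emptyset$, then $D_H(Y_d\cap\Lambda',X\cap\Lambda')\to0$.

We next state that the restriction $N\le3$ is sharp in both cases.

**Theorem 2.** Let $n\ge2$, and let $(t(x),x_*,N)$ be either $(|x|^2,0,n)$ or $(\frac{1-x_1}2,(1,0,\dots,0),n+1)$. Take $q=2$, any polynomial $g_1$, and $g_2=g_1+\frac14-t$. These data are transversal. There are $c,C>0$ and an infinite arithmetic progression, all independent of $g_1$, such that for large $d$ in the progression every solution of Opt. (1) satisfies
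$$cd^{N-4}\le V(x_*)-J_d(x_*)\le Cd^{N-4}.$$
In particular, suppose $N\ge4$, $X\neq\emptyset$ and $0<g_1(x_*)<c$. Then $x_*\in Y_d\setminus X$ for these degrees, so $D_H(Y_d,X)\not\to0$.

For example, in the first case take $g_1=2|x|^2-2x_1+\eta$ with $\eta>0$ small. Then $X$ is the part of $\Lambda$ covered by two balls.

Our last result concerns the problem before SOS tightening,
$$J_d\in\arg\max_{J\in\mathbb R_d[x]}\int_\Lambda J\,dx\quad\text{such that}\quad J\le V\text{ on }\Lambda.\tag{2}$$

**Theorem 3.** Let $n=2$, and let $V$ be the infimum of a nonempty bounded subset of $C^2(\Lambda)$. Then the conclusions of Thm. 1 hold for Opt. (2) on every smaller concentric closed ball.

This covers the functions $\inf_w\min_i g_i(x-w)$, with $w$ ranging over a compact set, that describe Minkowski sums in [1].

## IV. Optimality Conditions on a Sphere

Put $m=\lfloor d/2\rfloor$, which we may assume is large. Since $s_i(1-|x|^2)$ has even degree, every term in Opt. (1) has degree at most $2m$. We use one of two spheres $S=S^N$, each with a weight $W$:

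- **(I)** $N=n$ and $W(y)=|y_{n+1}|$.
- **(II)** $N=n+1$ and $W=1$.

In both cases, projection onto the first $n$ coordinates sends $W\,dy$ to a multiple of Lebesgue measure on $\Lambda$. We regard functions on $\Lambda$ as functions on $S$. Fix a solution $J$ of Opt. (1), and write $p_i=g_i-J$ and $e=V-J\ge0$.

**Lemma 1.** There are vectors $A_i$, with at most $\dim H_m$ entries in $H_m$, and real functions $\rho_i$ on $S$, such that $p_i=|A_i|^2$, $|A_i|+|\rho_i|\le m^C$, and
$$\sum_i\rho_i=W,\qquad \int\rho_i|f|^2\ge0,\qquad\int\rho_iA_if=0\quad\text{for all }f\in H_m+\mathrm iH_m.\tag{3}$$

*Proof.* On $S$ the function $1-|x|^2$ is a sum of squares of linear forms, so $p_i\in\Sigma_m$.

Conversely, averaging over the fibres of the projection turns an element of $\Sigma_m$ into a certificate of the form in Opt. (1). In case (II), write $A\in H_m$ as $a_0(x)+\sum_{j\ge1}\operatorname{Re}(a_j(x)z^j)$, where $z=y_{n+1}+\mathrm iy_{n+2}$ and $\deg a_j\le m-j$. The average of $A^2$ is $a_0^2+\frac12\sum_j|a_j|^2(1-|x|^2)^j$. In case (I), use $A=a_0+a_1y_{n+1}$.

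Hence $J$ maximizes $\int JW$ over $H_{2m}$ subject to $g_i-J\in\Sigma_m$. The constant $1$ is interior to $\Sigma_m$, since it is a multiple of the sum of squares of an orthonormal basis of $H_m$. Slater's condition therefore holds. We obtain functionals $\nu_i$ on $H_{2m}$, nonnegative on $\Sigma_m$, with $\sum\nu_i=W\,dy$ and $\nu_i(p_i)=0$.

For $i\ge2$ let $\rho_i\in H_{2m}$ represent $\nu_i$, and put $\rho_1=W-\sum_{i\ge2}\rho_i$. The Cauchy–Schwarz inequality gives the last identity in Eq. (3).

Each function $Y$ of degree $\ell\le2m$ in Lem. 6 (found in the appendix) is a product of two polynomials of degree at most $m$ and modulus at most $1$. So $|\nu_i(Y)|\le\int W$, and Lem. 6 bounds $\rho_i$. Finally, $\int p_iW\le C$ by comparison with a feasible constant. By Bernstein's inequality $p_i\ge\frac12\max p_i$ on a ball of radius $1/(4m)$, so $p_i\le Cm^{N+1}$. ∎

We will apply Eq. (3) to functions that are only nearly polynomial. Define
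$$\tau(z)=\operatorname{arcsinh}|\operatorname{Im}z|\ \text{ on the complex sphere }\{z\cdot z=1\},\qquad \tau(z)=|\operatorname{Im}z|\ \text{ on }\mathbb C^N.$$
A function on $S$ has *bandwidth* $\lambda$ if it is a polynomial of degree at most $\lambda$. A bounded function on $\mathbb R^N$ has bandwidth $\lambda$ if its Fourier transform is supported in $\{|\xi|\le\lambda\}$. In both cases $|F(z)|\le e^{\lambda\tau(z)}\|F\|_\infty$, as one sees by restricting to a great circle or a line.

A real function $\psi$ is *$r$-smooth* if $|\nabla^k\psi|\le C_kr^{-k}$ for all $k\ge0$. On $\mathbb R^N$ we also require support in the unit ball. The next lemma is proved in the appendix.

**Lemma 2.** Fix $\varepsilon>0$, and let $1/m\le r\le1$ and $0\le\lambda\le2m$. On $S$ or $\mathbb R^N$, let $\psi$ be $r$-smooth. Suppose $F$ is holomorphic, with $|F|\le m^Ce^{\lambda\tau}$, at the complex points within distance $cr$ of $\operatorname{supp}\psi$. Then $\psi F$ differs negligibly from a function of bandwidth $\lambda+m^\varepsilon/r$.

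## V. Convergence in Low Dimensions

Throughout this section $N\ge2$, the point $y_0\in S$ is arbitrary, and
$$b=\frac1{2N+2},\qquad L=m^b,\qquad r_0=4L/m.$$

### A. Bounding the Local Duality Gap

Define the local duality gap
$$G(\psi)=\sum_i\int\psi^2p_i\rho_i .$$
By Eq. (3), $G(1)=0$. If $\tilde J$ is a function such that every $\psi^2(g_i-\tilde J)$ differs negligibly from an element of $\Sigma_m$, then Eq. (3) also gives
$$G(\psi)\gtrapprox\int\psi^2(\tilde J-J)W.\tag{4}$$
We first construct one such function.

**Lemma 3.** There is a polynomial $J^0$, bounded by $C$, with $g_i-J^0\in\Sigma_{\lfloor m/2\rfloor}$ for all $i$. For every Lipschitz $\chi:S\to[0,1]$ it satisfies
$$\int\chi(V-J^0)\le Cm^{-2}(1+\operatorname{Lip}\chi)\,|\operatorname{supp}\chi|.$$

*Proof.* Let $\theta=\operatorname{dist}(y,y')$ and $\ell=\lfloor m/(2N+2)\rfloor$. Let $k(y,y')$ be the multiple of $(\sin(\ell\theta/2)/\sin(\theta/2))^{2N+2}$ with $\int k^2dy'=1$. It has degree at most $m/2$ in $y$, and $\int k^2\theta^2dy'\le Cm^{-2}$.

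The operator $\mathcal K$ with kernel $k^2$ commutes with rotations, so it preserves each $H_j$. First-order Taylor terms cancel by symmetry, so $\|f-\mathcal Kf\|_\infty\le Cm^{-2}\|f\|_{C^2}$.

Put $J^0=\mathcal KV-C_0m^{-2}$. Then
$$g_i-J^0=\mathcal K(g_i-V)+(g_i-\mathcal Kg_i+C_0m^{-2}).$$
The first term is an integral of squares. The second has fixed degree and is SOS when $C_0$ is large. The estimate follows from
$$\int\chi(V-\mathcal KV)=\frac12\iint k^2\,(\chi(y)-\chi(y'))(V(y)-V(y')).\qquad∎$$

If $\psi$ is $r_0$-smooth, Lem. 2 allows $\tilde J=J^0$ in Eq. (4). Since $W\le1$ and $J^0\le V$,
$$G(\psi)\gtrapprox\int\psi^2eW-\int\psi^2(V-J^0).\tag{5}$$
Taking $\psi=1$ gives $\int eW\le Cm^{-2}$.

A better choice of $\tilde J$ is a slightly stretched copy of $J$ itself. Stretching lowers the bandwidth and so makes room for a cutoff.

**Lemma 4.** Suppose the data are transversal. For every ball $B=B(y,r)\subset S$ and every $\delta>0$, with $r$ and $\delta$ sufficiently small, there are a nonempty index set $I$ and an analytic embedding $\phi:B\to2B$ such that:

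1. $(g_i-g_j)\circ\phi=(1-\delta)(g_i-g_j)$ for $i,j\in I$, while $g_i-g_j\ge r$ on $2B$ for $i\notin I$, $j\in I$.
2. $\phi$ moves points by $O(\delta r)$, has Jacobian $1+O(\delta)$, and satisfies $W\circ\phi=(1+O(\delta))W$.
3. $\phi$ extends holomorphically to the complex points within distance $r$ of $B$, and $\tau\circ\phi\le(1-\delta/2)\tau$ there.

*Proof.* By transversality, each point of $S$ is the origin of an analytic chart in which the differences of the $g_i$ active at that point are linear. If $W$ vanishes at the point, we can make $y_{N+1}$ linear as well. Shrink the chart so that the inactive $g_i$ exceed $V$ by a fixed amount, and so that $W$ is bounded below if it is positive at the origin. Finitely many compact parts of such charts cover $S$. Choose one that contains $y$.

Fix a large constant $\Xi$. One of the intervals $(\Xi^kr,\Xi^{k+1}r]$, $0\le k\le q$, contains none of the numbers $g_i(y)-V(y)$. Put $I=\{i:g_i(y)-V(y)\le\Xi^kr\}$. This gives the inequality in 1).

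The equations $g_i=g_j$, $i,j\in I$, are linear in the chart and hold at $y$ up to $O(r)$. Add the equation $y_{N+1}=0$ if $W(y)\le3r$. The system has a solution $y'$ within distance $O(r)$ of $y$.

Let $\phi$ be the homothety of the chart with centre $y'$ and ratio $1-\delta$. This gives 1) and 2). For the claim on $W$, note that either $W\circ\phi=(1-\delta)W$ or $W\ge r$ on $2B$.

In ambient coordinates write
$$\phi(z)=y'+(1-\delta)(z-y')+\delta Z(z).$$
The map $Z$ is holomorphic and uniformly bounded on a fixed neighbourhood of $y'$ in the complex sphere. It is real on $S$, and its differential vanishes at $y'$. Therefore $|\operatorname{Im}Z(z)|\le Cr|\operatorname{Im}z|$ at the points in 3). Hence $|\operatorname{Im}\phi(z)|\le(1-\frac34\delta)|\operatorname{Im}z|$, which gives 3) for small $r$. ∎

For $r_0\le r\le\frac12$, choose $r$-smooth functions with $\psi_r^2+\bar\psi_r^2=1$, where $\psi_r=1$ on $B(y_0,r)$ and $\psi_r=0$ outside $B(y_0,2r)$.

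**Proposition 1.** We have $G(\psi_{r_0})\le Cm^{-2}$. If the data are transversal, then $G(\psi_{r_0})\le C_\varepsilon m^{-3+\varepsilon}$ for every $\varepsilon>0$.

*Proof.* Since $G(\psi_{r_0})=-G(\bar\psi_{r_0})$, the first claim follows from Eq. (5) and Lem. 3.

Now assume transversality, fix $0<\varepsilon<b$, and put
$$Q=\sup_{r\ge r_0}\frac1r\int_{B(y_0,r)}eW.$$
For $r_0\le r\le\frac12$, take a Whitney partition $\bar\psi_r^2=\sum_a\chi_a^2$ with $O(\log m)$ terms. Here $\chi_a$ is $r_a$-smooth and supported in a ball $B_a$ of radius $r_a\ge cr$. This radius is a small fixed multiple of the distance from the centre of $B_a$ to $y_0$.

Apply Lem. 4 to $B_a$ with $\delta=m^{\varepsilon-1}/r_a=o(1)$. Pick $j\in I$ and set
$$\tilde J=g_j-\frac{p_j\circ\phi}{1-\delta}.$$
By property 1), on $B_a$ we have $V-\tilde J=(e\circ\phi)/(1-\delta)$ and
$$g_i-\tilde J=\frac{|A_i\circ\phi|^2}{1-\delta}\ \ (i\in I),\qquad g_i-\tilde J=\frac{|A_j\circ\phi|^2}{1-\delta}+(g_i-g_j)\ \ (i\notin I).$$
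By property 3), Lem. 2 applies to $\chi_aA_i\circ\phi$ with $\lambda=m-m^\varepsilon/(2r_a)$ and exponent $\varepsilon/2$. For $i\notin I$ it also applies, with $\lambda=0$, to the $r_a$-smooth function $\chi_a\sqrt{g_i-g_j}$. Thus Eq. (4) is available. Changing variables and using property 2), we get
$$G(\chi_a)\gtrapprox\int\chi_a^2\Big(e-\frac{e\circ\phi}{1-\delta}\Big)W\ge-C\delta\int_{2B_a}eW\ge-Cm^{\varepsilon-1}Q.$$
The local gaps sum to zero, so
$$G(\psi_r)\lessapprox Cm^{\varepsilon-1}Q\log m.\tag{6}$$

Eqs. (5) and (6) and Lem. 3 give
$$\int_{B(y_0,r)}eW\le Cm^{-2}r^{N-1}+Cm^{\varepsilon-1}Q\log m.$$
For $r>\frac12$ the left side is at most $Cm^{-2}$. Hence $Q\le Cm^{-2}+Cm^{\varepsilon-b}Q\log m$, and so $Q\le Cm^{-2}$. Substituting into Eq. (6) completes the proof, since $\varepsilon$ was arbitrary. ∎

### B. From the Local Gap to a Pointwise Bound

**Proposition 2.** Fix $w_0>0$. There are $C,\gamma>0$ such that, whenever $W(y_0)\ge w_0$,
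$$e(y_0)\le Cm^{-\gamma}T,\qquad\text{where }T=1+m^N\max\{G(\psi_{r_0}),0\}.$$

*Proof.* We pass to flat coordinates, define a nonnegative energy of total mass $O(T)$, and show that little of it lies near the origin.

**Part 1 of proof: rescaling.** Let $\Phi$ be the local inverse of the orthogonal projection of $S$ onto its tangent plane at $y_0$. Put $D=m^{1/2}$, and identify $u\in\mathbb R^N$, $|u|\le3D$, with $\Phi(u/m)$. For complex $|v|\le3D/m$ we have $\tau(\Phi(v))=(1+O(1/m))\tau(v)$. From now on, bandwidth refers to the variable $u$.

For $|u|\le D$, let $\varrho_i(u)$ be $\rho_i/W(y_0)$ times the Jacobian of $\Phi$ at $u/m$. Set $\varrho_i=0$ elsewhere. Then $\frac12\le\sum_i\varrho_i\le2$ on $\{|u|\le D\}$.

Apply Lem. 2 with a cutoff that equals $1$ for $|u|\le D$ and $0$ for $|u|\ge2D$. We obtain real vector functions $a_i$ of bandwidth $1+m^{-1/4}$, with $|a_i|\le m^C$ everywhere and $a_i\approx A_i$ for $|u|\le D$.

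Call a function $f$, bounded by $m^C$, *admissible* if $f\mathbb 1_{|u|\le D}$ differs negligibly on $S$ from an element of $H_m+\mathrm iH_m$. By Eq. (3), admissible functions satisfy
$$\int\varrho_i|f|^2\gtrapprox0,\qquad\int\varrho_ia_if\approx0.\tag{7}$$
Lem. 2 on $S$ supplies two kinds of admissible functions:

- **(A)** functions of bandwidth $1-m^{-1/4}$ that are negligible for $|u|\ge D$;
- **(B)** products of a function of bandwidth $\frac12$ with an $r_0$-smooth function on $S$ that vanishes outside $B(y_0,2r_0)$.

Renumber so that $g_1(y_0)=V(y_0)$. Put $p=|a_1|^2$, $h_i=g_i-g_1$ and $c_i=h_i(y_0)\ge0$. For $|u|\le D$ we have $|a_i|^2\approx p+h_i$ and $h_i=c_i+O(|u|/m)$.

**Part 2 of proof: the energy.** Fix a real even Schwartz function $\kappa$ with $\int\kappa^2=1$, whose Fourier transform is positive for $|\xi|<\frac12$ and zero elsewhere. Then $\kappa\ge c$ for $|u|\le2$. Let $\omega=\kappa^2$ and $\mu_i=|\varrho_i*\omega|$.

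Applying Eq. (7) to translates of $\kappa$ shows that $\mu_i\approx\varrho_i*\omega$ and $\sum_i\mu_i\le3$ for $|u|\le D/2$. Also $\hat\omega>0$ for $|\xi|<1$. So there is a real even Schwartz function $\zeta$ with $\hat\zeta\hat\omega=1$ for $|\xi|\le\frac12$, and
$$\int\varrho_iF=\int(\varrho_i*\omega)(\zeta*F)\quad\text{for integrable $F$ of bandwidth }\tfrac12.\tag{8}$$

Define
$$E=\mathbb 1_{|u|\le L}\Big(p+\sum_ic_i\mu_i\Big).$$
Let $\beta=\psi_{r_0}$, which equals $1$ for $|u|\le2L$. For a large constant $C_1$, the function $\beta\sqrt{h_i-c_i+C_1L/m}$ is $r_0$-smooth. Hence, if $F$ is real, bounded by $C$ and of bandwidth $\frac12$, then (B) and Eq. (7) give
$$\sum_i\int\varrho_i\beta^2F^2(h_i-c_i)\ge-CL^{N+1}/m=-Cm^{-1/2}.\tag{9}$$
The same holds with $h_i((1-\delta)u)$, $0\le\delta\le1$, in place of $h_i(u)$.

Next write $\beta^2=\int\beta^2\kappa(\cdot-v)^2dv$. By (B), each integrand pairs with $\varrho_i$ to a value $\gtrapprox0$. For $|v|\le L$ this value is $\approx\mu_i(v)$, and the range $|v|\ge D$ contributes negligibly in total. Thus $\int\varrho_i\beta^2\gtrapprox\int_{|v|\le L}\mu_i$. Since
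$$m^NG(\psi_{r_0})/W(y_0)\approx\sum_i\int\varrho_i\beta^2(p+h_i),$$
Eq. (9) with $F=1$ yields $\int E\le CT$.

**Part 3 of proof: a hole-filling inequality.** We show that, for $L^{1/4}\le R\le L^{1/2}$,
$$\int_{|u|\le R}E\le C_2\int|u/R|^2\langle u/R\rangle^{-4}E+CT/R.\tag{10}$$
Put $\psi(u)=\kappa(u/R)$ and $\delta=11/R$, and write $\tilde F(u)=F((1-\delta)u)$. For fixed $i$, set
$$f=\psi\tilde a_i,\qquad w=\psi(\tilde a_i-a_i).$$
Both $f$ and $\psi f$ have bandwidth $1-9/R$, while $w$ has bandwidth $1+2/R$. Applying the second relation of Eq. (7) to the entries of $\psi f$ gives
$$\int\varrho_i|f|^2\approx\int\varrho_i\,f\cdot w.$$

The function $w$ need not be admissible, so we split it in frequency. Take a fixed finite smooth partition of unity of $\{|\xi|\le2\}$, subordinate to balls $B(\xi_\theta,\frac14)$ with $|\xi_\theta|\le2$. This writes $w=\sum_\theta w_\theta$. Let $e_\theta(u)=\exp(-4\mathrm i\,\xi_\theta\cdot u/R)$. Every frequency of $e_\theta w_\theta$ has modulus at most
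$$(1-4/R)(1+2/R)+1/R\le1-1/R.$$
The function $e_\theta f$ also has bandwidth $1-1/R$, so both are admissible by (A).

Apply Eq. (7) to $e_\theta(f-n_0w_\theta)$, where $n_0$ is the number of pieces, and sum over $\theta$. This gives
$$\int\varrho_i|f|^2\lessapprox n_0\sum_\theta\int\varrho_i|w_\theta|^2\le n_0\sum_\theta\int\mu_i\,\big(|\zeta|*|w_\theta|^2\big).\tag{11}$$
The last step uses Eq. (8), since $|w_\theta|^2$ has bandwidth $\frac12$.

*The right side of Eq. (11).* For a large fixed $M$, put
$$\Theta(u)=\langle u\rangle^{-M},\qquad\Omega(u)=R^{-2}\langle u\rangle^2\langle u/R\rangle^{-M}.$$
The function $a_i$ is reproduced by convolution with a fixed Schwartz kernel, so $|a_i|^2+|\nabla a_i|^2\le C\,\Theta*|a_i|^2$. Translation by $v$ changes $\Omega$ and $\Theta*|a_i|^2$ by factors of at most $C\langle v\rangle^{M+2}$.

The mean value theorem therefore gives $|w|^2\le C\Omega\,(\Theta*|a_i|^2)$. This bound survives convolution with rapidly decreasing kernels, so
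$$|\zeta|*|w_\theta|^2\le C\,\Omega\,(\Theta*|a_i|^2).$$
If $M$ is large, the region $|u|>L/2$ contributes $O(1/m)$ to Eq. (11). On $\{|u|\le L/2\}$ we have
$$\Theta*|a_i|^2\le\Theta*(p\mathbb 1_{|u|\le L})+Cc_i+CL/m.$$
Both $\Omega$ and $\Theta*\Omega$ are at most $CR^{-2}\langle u\rangle^2\langle u/R\rangle^{-4}$. Summed over $i$, the right side of Eq. (11) is thus at most
$$C\int R^{-2}\langle u\rangle^2\langle u/R\rangle^{-4}E+Cm^{-1/2}.$$

*The left side of Eq. (11).* We have $|f|^2\approx\beta^2\psi^2(\tilde p+\tilde h_i)$. By Eq. (9), the sum over $i$ is at least
$$c\int_{|u|\le R}p+\sum_ic_i\int\varrho_i\psi^2-Cm^{-1/2}.$$
The function $\zeta*\psi^2$ is at least $\psi^2-C/R$, and it is negligible for $|u|\ge L$. By Eq. (8) and Part 2, the sum is therefore at least $c\int_{|u|\le R}E-CT/R$. Comparing the two sides proves Eq. (10).

**Part 4 of proof: iteration.** Let $\mathcal F(R)=\int\langle u/R\rangle^{-2}E$, so that $\mathcal F\le CT$ and
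$$R\mathcal F'(R)=2\int|u/R|^2\langle u/R\rangle^{-4}E.$$
The region $|u|>R$ contributes at most $R\mathcal F'(R)$ to $\mathcal F(R)$. Put $\sigma=(1+C_2/2)^{-1}$. Eq. (10) then gives
$$\mathcal F\le\sigma^{-1}R\mathcal F'+C_3TL^{-1/4}\quad\text{on }[L^{1/4},L^{1/2}].$$
So $R^{-\sigma}(\mathcal F-C_3TL^{-1/4})$ is nondecreasing on this interval, and $\mathcal F(L^{1/4})\le CTL^{-\sigma/4}$. Finally,
$$e(y_0)\approx p(0)\le C(\Theta*p)(0)\le C\mathcal F(L^{1/4})+C/m.$$
This proves the proposition with $\gamma=b\sigma/4$. ∎

*Proof of Theorem 1.* Use sphere (II) if $\Lambda'=\Lambda$ or $n=1$, and sphere (I) otherwise. In each case $W$ is bounded below over $\Lambda'$. By Prop. 1, $T\le C$ on a two-dimensional sphere, and $T\le C_\varepsilon m^\varepsilon$ on a three-dimensional sphere when the data are transversal. Prop. 2, with $\varepsilon$ small, gives the uniform bound.

It follows that
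$$X\cap\Lambda'\subseteq Y_d\cap\Lambda'\subseteq\{x\in\Lambda':V(x)\le Cd^{-\gamma}\}.$$
The compact sets on the right decrease to $X\cap\Lambda'$, so they converge to it in the Hausdorff metric. ∎

### C. Approximation of Planar Minkowski Sums

*Proof of Theorem 3.* Use sphere (I), and now put $m=d$. Averaging over the fibres shows that $J$ is optimal among all minorants of $V$ in $H_m$. By duality there is a positive measure $\nu$, carried by $\{e=0\}$, that agrees with $W\,dy$ on $H_m$.

Every member $g$ of the family defining $V$ satisfies $\mathcal KV\le\mathcal Kg\le g+Cm^{-2}$. So $\mathcal KV-Cm^{-2}$ is feasible, and $\int eW\le Cm^{-2}$. As in Lem. 1, Bernstein's inequality applied to $\max V-J$ gives $|J|\le m^C$.

Rescale around a point $y_0$ over $\Lambda'$, as in the proof of Prop. 2. Choose $p$ of bandwidth $1+m^{-1/4}$ with $p\approx V(y_0)+C_1L/m-J$ for $|u|\le D$. Since $V$ is Lipschitz, a suitable $C_1$ gives $e\le p\le e+CL/m$ for $|u|\le2L$. Thus $E=p\mathbb 1_{|u|\le L}$ has integral $O(1)$.

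On admissible functions, the rescaled measure $m^2\nu/W(y_0)$ agrees, up to negligible terms, with a density between $\frac12$ and $2$. Testing with $\kappa((\cdot-v)/2)^2$ shows that it gives mass $O(1)$ to unit balls in $\{|u|\le L\}$.

Now test with the admissible function $\psi^2\tilde p$. At points of $\operatorname{supp}\nu$ with $|u|\le L/2$, Taylor's theorem gives
$$\tilde p(u)\le p((1-\delta)u)+p((1+\delta)u)\le CL/m+\delta^2|u|^2\sup_{|v-u|\le\delta|u|}|\nabla^2p(v)|.$$
As in Part 3, it follows that $\psi^2\tilde p\le CL/m+C\Omega\,(\Theta*|p|)$ at these points. The right side varies by a bounded factor on unit balls, so we may integrate it against Lebesgue measure in place of the rescaled $\nu$. The region $|u|>L/2$ contributes negligibly.

This proves Eq. (10) with $T=1$. Part 4 and the proof of Thm. 1 now apply unchanged. ∎

## VI. Counterexamples: When Optimal Solutions Create Distant Obstacles

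We first solve a problem in one variable. Put $a=\frac14$ and $v(t)=\max\{t-a,0\}$.

**Lemma 5.** Let $\alpha,\beta\ge0$. For all large $\ell$ in some residue class modulo $6$, the problem
$$\min\int_0^1P(t)\,t^\alpha(1-t)^\beta dt\quad\text{such that}\quad\deg P\le2\ell-2,\quad P\ge v\text{ on }[0,1]$$
has a unique solution, and $c\ell^{2\alpha-2}\le P(0)\le C\ell^{2\alpha-2}$.

*Proof.* **Part 1 of proof: choosing a quadrature rule.** Let $\pi_\ell$ be the orthonormal polynomials of the weight, signed so that $\pi_\ell(0)>0$. Put $U=\pi_\ell+s\pi_{\ell-1}$, with $s$ in a compact subset of $(-1,1)$.

By interlacing and the endpoint asymptotics in Thm. 4 (found in the appendix), for large $\ell$ the polynomial $U$ has simple zeros $t_1<\dots<t_\ell$ in $(0,1)$. The interpolatory quadrature rule at these nodes is exact in degree $2\ell-2$, because $U$ is orthogonal to all polynomials of degree at most $\ell-2$. Its weights are the integrals of the squared Lagrange polynomials, so they are positive.

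The point $t=a$ corresponds to $\theta=\pi/3$ in Thm. 4. As $s$ runs through $(-1,1)$, the argument of $1+se^{-\mathrm i\pi/3}$ moves strictly monotonically through an interval of length $\pi/2$. This exceeds $\pi/3$. So we can fix $\ell$ modulo $6$, and $s_*\in(-1,1)$, such that
$$U\Big(a+\frac{\sqrt3\,z}{4\ell}\Big)\to A(s)\cos(z+\chi(s))$$
for $s$ near $s_*$. Here $A(s)>0$, and $\chi$ is strictly monotone with $\chi(s_*)=0$.

The convergence is locally uniform in $z\in\mathbb C$ by Vitali's theorem, since the Bernstein–Walsh inequality bounds the left side by $Ce^{C|z|}$. The polynomial $U$ is real-rooted, $U(a)\ge c$, and three of its zeros lie within $C/\ell$ of $a$. Hence $|U(a+\mathrm iy)|^{-2}\le C\langle\ell y\rangle^{-6}$.

Put $I_j=\int_{\mathbb R}y^jU(a+\mathrm iy)^{-2}dy$. Then $I_1$ is purely imaginary and $I_2$ is real. By dominated convergence, $\ell^2I_1$ tends to a positive multiple of
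$$\int_{\mathbb R}\frac{\eta\,d\eta}{\cosh^2(\eta-\mathrm i\chi(s))}=2\mathrm i\chi(s).$$
We may therefore choose $s=s_\ell\to s_*$ with $I_1=0$. For this choice $\ell^3I_2$ has a positive limit.

**Part 2 of proof: the interpolant.** Let $P$, of degree at most $2\ell-1$, match $v$ and $v'$ at all nodes. Then $P/U^2$ is the sum of the principal parts of $(z-a)/U(z)^2$ at the nodes to the right of $a$. For $t<a$, the residue theorem gives
$$\frac{P(t)}{U(t)^2}=\frac1{2\pi}\int_{\mathbb R}\frac{\mathrm iy\,dy}{U(a+\mathrm iy)^2\,(a-t+\mathrm iy)}.$$
Letting $t\to-\infty$ and using $I_1=0$ shows that $\deg P\le2\ell-2$. At $t=0$ we obtain
$$P(0)=U(0)^2\Big(\frac{I_2}{2\pi a^2}+O(\ell^{-4})\Big).$$
By Thm. 4, $U(0)^2$ has exact order $\ell^{2\alpha+1}$, which gives the stated order of $P(0)$.

**Part 3 of proof: optimality.** Let $t_k<a<t_{k+1}$. By Rolle's theorem, $P''$ has two zeros in each interval $(t_j,t_{j+1})$ with $j\ne k$. Since $P''\not\equiv0$, these $2\ell-4$ zeros are simple and there are no others.

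On $[t_k,t_{k+1}]$ the derivative $P'$ rises from $0$ to $1$, so $P$ is convex there and lies above $v$. It also follows that $P''>0$ at every node. By the zero count, the only critical points of $P-v$ outside this interval are the nodes and one point between each pair of consecutive nodes. Hence $P\ge v$ everywhere.

The quadrature rule bounds the objective below by the weighted sum of the values $v(t_j)$, and $P$ attains this bound. Any other minimizer must touch $v$ at every node, so it equals $P$. ∎

*Proof of Theorem 2.* The crease $\{t=\frac14\}$ is either the sphere $|x|=\frac12$ or the plane $x_1=\frac12$. In both cases the data are transversal, and $V=g_1-v(t)$.

In the first case, put $d=4\ell-4$ and average $g_1-J_d$ over $O(n)$. In the second case, put $d=2\ell-2$, lift to $S^{n+1}$, and average over the orthogonal maps that fix the first axis. Each average is a polynomial $P(t)\ge v(t)$ of degree at most $2\ell-2$.

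Averaging preserves the integral and the value at $x_*$, so $P(0)=V(x_*)-J_d(x_*)$. The induced weight on $[0,1]$ is a multiple of $t^\alpha(1-t)^\beta$, with $\alpha=N/2-1$. We have $\beta=0$ in the first case and $\beta=\alpha$ in the second.

Conversely, let $P$ be feasible in Lem. 5. Apply Thm. 5 to $P$ and to $P-(t-a)$. In the two cases, $t(1-t)$ equals
$$|x|^2(1-|x|^2)\qquad\text{or}\qquad\tfrac14\big((1-|x|^2)+x_2^2+\dots+x_n^2\big).$$
So $g_1-P(t)$ is feasible for Opt. (1). The average of $g_1-J_d$ must therefore be the minimizer of Lem. 5. The result follows since $2\alpha-2=N-4$. ∎

**Remark 1.** The same proof applies to Opt. (2). The failure is caused by the $L^1$ objective, and stronger certificates of positivity do not remove it.

## VII. Conclusion

For transversal unions in a ball, the $L^1$ SOS program is guaranteed to converge in the Hausdorff metric exactly when $n\le2$, and on smaller concentric balls exactly when $n\le3$. We have not determined the best exponent $\gamma$, or whether transversality is needed when $N=3$. For Minkowski sums our result concerns exact inequality constraints, and the corresponding SOS program remains to be analysed.

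## VIII. Appendix

### A. Polynomial Approximation

**Lemma 6.** Let $\Pi_\ell$ be the projection onto spherical harmonics of degree $\ell$ on $S^N$. Then
$$\|\Pi_\ell f\|_\infty\le C(\ell+1)^{2N}\sup_Y\Big|\int fY\Big|,$$
where $Y(y)=(y\cdot(v+\mathrm iv'))^\ell$ and $v,v'$ range over orthonormal pairs.

*Proof.* These harmonics form an irreducible representation of $O(N+1)$, of dimension $d_\ell\le C(\ell+1)^{N-1}$, and the functions $Y$ form an orbit in it. By Schur orthogonality, the average of $|\int fY|^2$ over the orbit is $\|Y\|_2^2\|\Pi_\ell f\|_2^2/d_\ell$. The claim follows from $\|Y\|_2^2\ge c(\ell+1)^{-(N-1)/2}$ and $\|\Pi_\ell f\|_\infty\le Cd_\ell^{1/2}\|\Pi_\ell f\|_2$. ∎

*Proof of Lemma 2.* On $\mathbb R^N$, let $z(\theta)$ be a line with unit speed. On $S$, let it be the orbit of a point under rotation by the angle $\theta$ in a fixed two-dimensional plane. In both cases $\tau(z(\theta+\mathrm it))\le|t|$.

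Put $\varphi=\psi\circ z$. For fixed $k$, extend $\varphi$ to the upper half-plane by
$$\varphi^\sharp(\theta+\mathrm it)=\eta(t/r)\sum_{j\le k}\varphi^{(j)}(\theta)\frac{(\mathrm it)^j}{j!}.$$
Here $\eta$ is a fixed cutoff of sufficiently small support, equal to $1$ near zero. Then $|\bar\partial\varphi^\sharp|\le C_kr^{-k-1}t^k$. For $\ell>\lambda$, Stokes' theorem gives
$$\Big|\int(\psi F)(z(\theta))e^{\mathrm i\ell\theta}d\theta\Big|\le C_km^C\int_0^\infty r^{-k-1}t^ke^{-(\ell-\lambda)t}dt\le C_k'm^C\big(r(\ell-\lambda)\big)^{-k-1}.$$

On $\mathbb R^N$, integrating over parallel lines gives the same bound for the Fourier transform of $\psi F$ at $|\xi|=\ell$. On $S$, rotation by $\theta$ in the plane of $v,v'$ multiplies $Y$ by $e^{\mathrm i\ell\theta}$. So the same bound holds for $\int\psi FY$, and Lem. 6 applies.

Now integrate or sum over $\ell>\lambda+m^\varepsilon/r$. Since $k$ is arbitrary, this part of $\psi F$ is negligible. ∎

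### B. Miscellaneous Results

**Theorem 4** (Jacobi asymptotics [11, Secs. 4.1, 4.3 and Thm. 8.21.8]). Let $\alpha,\beta\ge0$, and let $\pi_\ell$ be orthonormal for $t^\alpha(1-t)^\beta$ on $[0,1]$, with $\pi_\ell(0)>0$. Then $\ell^{-\alpha-1/2}\pi_\ell(0)$ and $(-1)^\ell\ell^{-\beta-1/2}\pi_\ell(1)$ have positive limits. There is a positive continuous function $k$ such that, uniformly for $\theta$ in compact subsets of $(0,\pi)$,
$$\pi_\ell\big(\sin^2\tfrac\theta2\big)=k(\theta)\cos\Big(\ell\theta+\tfrac{\alpha+\beta+1}2\theta-\tfrac{2\alpha+1}4\pi\Big)+o(1).$$

**Theorem 5** (Lukács [11, Thm. 1.21.1]). A polynomial of degree at most $2k$ that is nonnegative on $[0,1]$ equals $P_1^2+t(1-t)P_2^2$ for some real polynomials with $\deg P_1\le k$ and $\deg P_2\le k-1$.
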